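# Density of Exponential Solutions for Boundary Value Problems of Linear Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Härkönen, Lange-Hegermann and Raiță build Gaussian process priors, called B-EPGPs, from sums of exponentials that satisfy a linear PDE and a boundary condition exactly. In a halfspace, they prove that these sums approximate every solution of the heat or wave equation with Dirichlet or Neumann conditions. We treat arbitrary systems and arbitrary boundary operators with constant coefficients. We prove that exponential-polynomial solutions are dense for every boundary operator if and only if each associated variety of the system is either noncharacteristic or invariant in the normal direction. No well-posedness or growth assumption is made. For noncharacteristic systems we also determine the closed span of the B-EPGP basis, which can be a proper subspace, and we prove a density theorem for slabs.

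## 1 Introduction

On a convex open set, every smooth solution of a linear PDE system with constant coefficients is a limit of exponential-polynomial solutions [6, 14, 15]. This theorem underlies the Gaussian process (GP) priors of [8], whose realizations solve the system exactly.

The B-EPGP method of [11] adds boundary conditions. It combines exponentials with the same tangential frequency so that the boundary operator annihilates their sum. The construction makes sense for general operators, but the resulting prior can only learn solutions in the closed span of these sums. The halfspace density result [11, Theorem 3.6] covers four cases: the heat and wave equations, each with Dirichlet or Neumann conditions. Its proof extends a solution across the boundary by odd or even reflection, and so depends on a symmetry that most boundary value problems lack.

We replace reflection by a duality argument. The contributions are:

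1. We characterize the systems for which exponential-polynomial solutions are dense in a halfspace under **every** boundary condition (Theorem 3.1). They include all systems with noncharacteristic boundary, all controllable systems, and Maxwell's equations. Every other system has a boundary condition for which density fails.
2. For noncharacteristic systems, we identify the closed span of the B-EPGP basis and give a necessary and sufficient algebraic condition for it to contain all solutions (Theorem 3.8). It does so for Robin, oblique and impedance conditions and for traction-free elasticity (Theorem 3.9).
3. We prove density in slabs for noncharacteristic systems with independent boundary conditions on the two faces (Theorem 3.11).

In each case, density yields a GP prior whose support is the whole solution space. The proofs are in the appendices.

## 2 Associated Varieties and the Ehrenpreis–Palamodov Theorem

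Consider the heat equation $\partial_tu=\partial_x^2u$, whose exponential solutions $e^{\tau t+\xi x}$ satisfy $\tau=\xi^2$. For the boundary $x=0$, the normal frequency $\xi$ grows at most linearly in the tangential frequency $\tau$. For the boundary $t=0$, the roles are exchanged and the growth is quadratic. This difference will decide whether density holds. We now formulate it for systems.

Let $n\ge2$, write $x=(x',x_n)$ and $z=(z',z_n)$, and set $R=\mathbb C[z]$ and $R'=\mathbb C[z']$. Elements of $R^k$ are rows. A system $A\in R^{\ell\times k}$ has the module and characteristic variety
$$M=R^k/R^\ell A,\qquad V=\{z\in\mathbb C^n:\ker A(z)\ne0\}.$$
The variety $V$ is the zero set of $\operatorname{Ann}_RM$. An *associated variety* of $A$ is the zero set of a prime ideal of the form $\operatorname{Ann}_Rb$ with $b\in M$. There are finitely many, and their union is $V$. They are the varieties that carry the frequencies in the Ehrenpreis–Palamodov theorem, and they can be computed [1].

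**Definition 2.1.** A polynomial of total degree $d\geq1$ is *noncharacteristic* if its coefficient of $z_n^d$ is $1$. A variety is *noncharacteristic* if some noncharacteristic polynomial vanishes on it. It is *vertical* if it has the form $X'\times\mathbb C$ with $X'\subset\mathbb C^{n-1}$. An irreducible variety is *admissible* if it is noncharacteristic or vertical.

By homogenization, a variety is noncharacteristic exactly when its projective closure omits the point at infinity of the $z_n$-axis. The variety of a prime ideal $P$ is vertical exactly when $P=(P\cap R')R$.

## 3 Density Theorems for Boundary Value Problems

### 3.1 Exponential polynomials in halfspaces

Let $H=\mathbb R^{n-1}\times[0,\infty)$ and $B\in R^{h\times k}$. We study
$$\begin{cases}A(\partial)u=0&\text{in }H,\\ B(\partial)u=0&\text{on }\partial H.\end{cases}\tag{1}$$
The space $C^\infty(H)$ consists of the restrictions of smooth functions on $\mathbb R^n$. Its topology is uniform convergence of all derivatives on compact subsets of $H$, so approximation is always up to the boundary.

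Write $\operatorname{Sol}(A,B)\subset C^\infty(H)^k$ for the solutions of (1). Write $\operatorname{Exp}(A,B)$ for the solutions that are finite sums $\sum_jp_j(x)e^{x\cdot z^{(j)}}$ with polynomial vectors $p_j$. The main result is the following.

**Theorem 3.1.** *For any $A\in R^{\ell\times k}$, the following are equivalent.*

1. *For every $h$ and every $B\in R^{h\times k}$, the space $\operatorname{Exp}(A,B)$ is dense in $\operatorname{Sol}(A,B)$.*
2. *Every associated variety of $A$ is admissible.*

The implication $2\Rightarrow1$ follows from a finer statement about a single pair $(A,B)$. A boundary condition can be differentiated only in tangential directions. We therefore let $N\subset M$ be the $R'$-submodule generated by the classes of the rows of $B$.

**Theorem 3.2.** *Suppose that for each nonzero $b\in N$, the zero set of $\operatorname{Ann}_Rb$ has at least one admissible irreducible component. Then $\operatorname{Exp}(A,B)$ is dense in $\operatorname{Sol}(A,B)$.*

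These theorems are proved in Appendices C and D. In two common situations the criterion is easy to read off.

**Corollary 3.3.** *(a) If the projection $V\to\mathbb C^{n-1}$ has finite fibers, then density holds for every $B$ if and only if $V$ is noncharacteristic.*

*(b) If $A$ is square and $\det A\not\equiv0$, then density holds for every $B$ if and only if $\det A=a(z')q(z)$, where $a\in R'$ and $q$ is noncharacteristic or equal to $1$.*

**Example 3.4 (Classical systems).** Let $x_n$ be a space variable, and let $\tau$ and $\xi$ be the time and space frequencies. Density holds under every boundary condition in the following cases.

- The Laplace, Helmholtz, biharmonic, heat, Schrödinger and wave equations have noncharacteristic $V$.
- So does the unsteady Stokes system, since $(\xi\cdot\xi)(\xi\cdot\xi-\tau)$ vanishes on $V$.
- The six Maxwell evolution equations have determinant $\tau^2(\xi\cdot\xi-\tau^2)^2$. The boundary is characteristic, but Corollary 3.3(b) applies.
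- For a controllable system such as $\operatorname{div}u=0$, the module $M$ is torsion-free. Its only associated variety is $\mathbb C^n$, which is vertical.

**Example 3.5 (Two kinds of failure).** For the heat equation in $t\ge0$ with $u(0,x)=0$, we have $\operatorname{Exp}(A,B)=0$. Tychonoff's solution [17] shows that $\operatorname{Sol}(A,B)\ne0$.

Density can also fail for entire solutions of exponential type. Take $\partial_1\partial_2u=u$ with $\partial_1u(x_1,0)=0$. The derivatives of any $u\in\operatorname{Exp}(A,B)$ span a finite-dimensional space, on which $\partial_2=\partial_1^{-1}$ is a polynomial in $\partial_1$. Thus $\partial_2^ju=\partial_2^{j+1}\partial_1u$ vanishes on the boundary for all $j\geq0$, and $u=0$. However, $\sum_{j\ge0}(x_1x_2)^j/(j!)^2$ is a nonzero solution.

**Example 3.6 (A single boundary operator).** The operator $A=(\partial_t-\partial_x^2)(\partial_t-\partial_x)$ in $t\ge0$ violates the condition of Theorem 3.1. For $B=1$, every nonzero element of $N$ has annihilator $(A)$, whose zero set has the admissible component $\tau=\xi$. Theorem 3.2 gives density for this $B$.

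### 3.2 The closed span of the B-EPGP basis

Assume now that $V$ is noncharacteristic. Then each fiber $S_\zeta=\{z\in V:z'=\zeta\}$ is finite. A *mode over $\zeta$* is a function
$$u(x)=\sum_{z\in S_\zeta}w_ze^{x\cdot z},\qquad w_z\in\ker A(z),\qquad\sum_{z\in S_\zeta}B(z)w_z=0.\tag{2}$$
For scalar equations these are the B-EPGP basis elements, as written in [11, Appendix C]. They have no polynomial factors. This can lose solutions even when $A$ is an irreducible polynomial.

**Example 3.7 (Constant heat flux).** Consider $\partial_tu=\partial_x^2u$ in $x\ge0$ with $\partial_t\partial_xu(t,0)=0$. The modes are the multiples of $e^{s^2t}\cosh(sx)$, $s\in\mathbb C$. They all satisfy the stronger condition $\partial_xu(t,0)=0$, so their closed span misses the solution $u=x$.

Such an extra boundary condition is the only possible obstruction. Let $N^\sharp\subset M$ consist of the classes of all rows $c$ such that $c(\partial)u=0$ on $\partial H$ for every mode $u$. This is an $R'$-module containing $N$. It is finitely generated, and we let $B^\sharp$ be a matrix whose rows generate it. Appendix E obtains $B^\sharp$ from the ideal of an explicit constructible set.

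**Theorem 3.8.** *Let $V$ be noncharacteristic and $B$ arbitrary. The closed span of the modes is $\operatorname{Sol}(A,B^\sharp)$. It equals $\operatorname{Sol}(A,B)$ if and only if $N^\sharp=N$.*

In many problems a small set of frequencies already suffices.

**Theorem 3.9.** *Suppose that a squarefree noncharacteristic polynomial annihilates $M$, and that $M/N$ is torsion-free over $R'$. Let $Z\subset\mathbb C^{n-1}$ be a set on which no nonzero entire function of exponential type vanishes identically. Then the modes over points of $Z$ span a dense subspace of $\operatorname{Sol}(A,B)$.*

For instance, $Z$ can be any nonempty open subset of $i\mathbb R^{n-1}$. Both theorems are proved in Appendix E.

**Example 3.10.** Let $A$ be a squarefree noncharacteristic polynomial of degree $d$. Then $M$ is free over $R'$ with basis $1,z_n,\dots,z_n^{d-1}$, and $M/N$ is torsion-free in each of these cases:

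- the entries of $B$ are monic in $z_n$, with distinct $z_n$-degrees less than $d$;
- $B=\sum_{j<d}b_j(z')z_n^j$ is a single operator, and the $b_j$ have no common factor.

For $d=2$ this covers $B=1$ and $B=z_n+b(z')$ for any polynomial $b$. These include Robin, oblique, impedance and Wentzell conditions. The choices $B=1$ and $B=z_n$ for the heat and wave operators give [11, Theorem 3.6].

For isotropic elastic waves with speeds $c_p>c_s>0$, the squarefree polynomial $(\xi\cdot\xi-\tau^2/c_p^2)(\xi\cdot\xi-\tau^2/c_s^2)$ annihilates $M$. The components of $u$ and $\partial_nu$ give an $R'$-basis of $M$. The traction-free condition expresses $\partial_nu$ through tangential derivatives of $u$, so $M/N$ is free and Theorem 3.9 applies.

### 3.3 Slabs

Let $\Sigma=\mathbb R^{n-1}\times[0,L]$ with $L>0$. For polynomial matrices $B_0,B_1$ with $k$ columns, consider
$$A(\partial)u=0\ \text{in }\Sigma,\qquad B_0(\partial)u=0\ \text{at }x_n=0,\qquad B_1(\partial)u=0\ \text{at }x_n=L.\tag{3}$$
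Call the boundary conditions *independent* if, for all $\zeta$ in some nonempty open subset of $\mathbb C^{n-1}$, the ODE problem
$$A(\zeta,\partial_n)\varphi=0,\qquad B_0(\zeta,\partial_n)\varphi(0)=\beta_0,\qquad B_1(\zeta,\partial_n)\varphi(L)=\beta_1\tag{4}$$
is solvable for all vectors $\beta_0,\beta_1$. Uniqueness is not required.

**Theorem 3.11.** *If $V$ is noncharacteristic and the boundary conditions are independent, then the exponential-polynomial solutions of (3) are dense in its solutions in $C^\infty(\Sigma)^k$.*

The proof is in Appendix F.

**Example 3.12.** Independence holds for the heat and wave equations with Dirichlet, Neumann or complex Robin conditions on each face. The ODE is $\varphi''=\lambda^2\varphi$, and (4) is uniquely solvable near any large real $\lambda$. This includes the setting of [11, Theorem 3.9].

It also holds for a traction-free elastic plate, since at $\zeta=(\tau,0)$ with $\tau>0$ the problem decouples into uniquely solvable Neumann problems. It holds for a clamped biharmonic strip, since at $\zeta=0$ the problem is cubic Hermite interpolation. In both cases unique solvability persists for nearby $\zeta$.

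### 3.4 Gaussian process priors with full support

**Corollary 3.13.** *Whenever one of the theorems above gives density, there are functions $u_j$ from the approximating family and numbers $\sigma_j>0$ with the following property. For independent standard complex Gaussians $\omega_j$, the series $\sum_j\sigma_j\omega_ju_j$ converges almost surely in $C^\infty$, and the support of its law is the whole solution space.*

See Appendix G. Conversely, when $\operatorname{Exp}(A,B)$ is not dense, no prior given by a convergent series of its elements has full support.

## 4 Related Approaches

Approximation without boundary conditions is due to Malgrange [14] for single equations, and to Ehrenpreis [6] and Palamodov [15] for systems. We follow their scheme of Hahn–Banach duality and division of Fourier–Laplace transforms, and we use their division theorem in Hörmander's form [9]. Ciaś and Kalmes [5] prove Runge theorems up to the boundary, including for square systems. Their approximants are not required to satisfy boundary conditions.

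Halfspace problems have also been studied from the viewpoint of existence and uniqueness. Boiti and Nacinovich [4] relate the overdetermined Cauchy problem to Phragmén–Lindelöf principles on the characteristic variety. Badardinov [2] describes tempered null spaces under a Shapiro–Lopatinskii condition and surveys earlier work on uniqueness classes. For strips, Keldysh's theory of operator pencils [12] gives completeness of root functions on the cross-section under spectral hypotheses. Our results concern all smooth solutions, of any growth.

In the GP literature, [13] treats boundary conditions for controllable systems, and [8] treats general systems without boundary conditions. The closest result to ours is [11, Theorem 3.6], and the modes (2) come from that paper. We know of no earlier density theorem for general pairs $(A,B)$.

Two further ideas are borrowed. The Gaussian regularization in Lemma B.2 is modeled on the approximation theorem of Baouendi and Treves [3]. The first case in Appendix D is Hörmander's construction of null solutions [10, Theorem 8.6.7], carried out along a curve in a variety.

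## 5 Summary

We characterized the constant-coefficient systems whose exponential-polynomial solutions are dense in a halfspace under every boundary condition. For noncharacteristic systems, we also determined when the B-EPGP basis is complete and proved density in slabs. For a system that violates the condition of Theorem 3.1, our criterion for an individual $B$ is only sufficient. We do not treat domains with corners, slabs with dependent boundary conditions, or rates of approximation.

## A Standard tools

Write $\mathcal O$ and $\mathcal O'$ for the entire functions on $\mathbb C^n$ and $\mathbb C^{n-1}$. Write $\mathcal O_a$ and $\mathcal O'_\zeta$ for the rings of germs at $a$ and $\zeta$. An entire function has *exponential type* if it is bounded by $Ce^{C|z|}$ for some $C$.

### A.1 Quoted results

Besides basic commutative algebra [7], we use the following facts.

**(F1) Flatness and Cartan's Theorem B** ([9, Chapter VII], [16]). Let $T$ be a polynomial matrix on $\mathbb C^m$.

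- An entire row that is locally a holomorphic combination of the rows of $T$ equals $GT$ for an entire row $G$.
- An entire row $G$ with $GT=0$ is a finite combination, with entire coefficients, of polynomial rows $G_j$ with $G_jT=0$.
- An entire function vanishing on an algebraic set is an entire combination of generators of the polynomial ideal of that set.

**(F2) Division with bounds.** Let $\phi$ be convex and Lipschitz on $\mathbb C^m$. Suppose $F=GT$, with $T$ polynomial and $G$ entire, and $|F|\le C(1+|z|)^\nu e^\phi$. Then $G$ can be chosen so that $|G|\le C'(1+|z|)^{\nu'}e^\phi$ for some $C',\nu'$. This is [9, Theorem 7.6.11], with the mean value inequality converting its $L^2$ bound into a pointwise bound.

**(F3) Krull's intersection theorem** [7]. Let $I$ be an ideal of a Noetherian ring and $X$ a finitely generated module. Each element of $\bigcap_jI^jX$ is annihilated by an element of $1+I$. In particular, the intersection is zero if $I$ is a proper ideal of a local ring.

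**(F4) Solvability** [6, 15]. The $R$-module $C^\infty(\mathbb R^n)$ is injective. Consequently, suppose the class of $b\in R^k$ in $M$ has annihilator $P$, and $v\in C^\infty(\mathbb R^n)$ satisfies $P(\partial)v=0$. Then $v=b(\partial)u$ for some $u\in C^\infty(\mathbb R^n)^k$ with $A(\partial)u=0$.

**(F5) Arcs and constructible sets.** Let $Y_0$ be a proper algebraic subset of an irreducible variety $Y$, and let $y\in Y$. There is a holomorphic map $\gamma$ from a disc to $Y$ with $\gamma(0)=y$ and $\gamma(s)\notin Y_0$ for $s\ne0$. A polynomial image of an algebraic set is constructible, and its Euclidean and Zariski closures agree.

**(F6) Lindelöf's theorem** (see [14]). If a quotient of entire functions of exponential type is entire, then it has exponential type.

A continuous functional on $C^\infty(H)^k$ is a row $\mu$ of distributions with compact support in $H$, and similarly for $\Sigma$. We set $\hat\mu(z)=\langle\mu,e^{x\cdot z}\rangle\in\mathcal O^k$, which has exponential type. By Hahn–Banach, a family of solutions has dense span if every $\mu$ annihilating the family annihilates all solutions.

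### A.2 Remainders in the normal frequency

Let $q$ be noncharacteristic of degree $d$, and let $U\subset\mathbb C^{n-1}$ be open. A holomorphic row $F$ of length $k$ on $U\times\mathbb C$ has a unique holomorphic decomposition
$$F=qG+\sum_{j<d}F_j(z')z_n^j.$$
The remainder is given by the interpolation formula
$$\sum_{j<d}F_j(z')z_n^j=\frac1{2\pi i}\oint\frac{F(z',s)}{q(z',s)}\,\frac{q(z',s)-q(z',z_n)}{s-z_n}\,ds,\tag{5}$$
where the contour surrounds all roots of $q(z',\cdot)$. Write $[F]_q=(F_0,\dots,F_{d-1})$, a row of length $kd$. We apply this notation to matrices row by row.

The map $F\mapsto[F]_q$ is linear over functions of $z'$ and sends polynomials to polynomials. It also **preserves exponential type**. Indeed, the roots satisfy $|s|\le C(1+|z'|)$, so in (5) we can integrate over $|s|=C(1+|z'|)+1$, where $|q|\ge1$.

Let $T_q$ be the polynomial matrix obtained by stacking $[z_n^jA]_q$ for $0\le j<d$. Reducing the coefficient $f$ modulo $q$ shows that
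$$F=fA+qG\ \text{ for some }f,G\quad\Longleftrightarrow\quad[F]_q=\alpha T_q\ \text{ for some }\alpha=\alpha(z').\tag{6}$$
This holds with all coefficients holomorphic on $U\times\mathbb C$. For polynomial $F$, it also holds with all coefficients polynomial.

If $V$ is noncharacteristic, the Nullstellensatz gives a noncharacteristic $q$ with $qM=0$. For such a $q$, the term $qG$ in (6) can be absorbed into $fA$.

## B Two duality lemmas

We state both lemmas for (3). The halfspace case follows by taking $B_0=B$, $B_1=0$, and $L$ so large that $\operatorname{supp}\mu\subset\Sigma$. Put
$$\mathbf B(z)=\begin{pmatrix}B_0(z)\\e^{Lz_n}B_1(z)\end{pmatrix}.$$
Throughout this appendix, $A$ is arbitrary and $\mu$ has compact support in $\Sigma$.

**Lemma B.1.** *Suppose $\mu$ annihilates all exponential-polynomial solutions of (3). For every noncharacteristic $q$ and every $\zeta\in\mathbb C^{n-1}$, the germ of $[\hat\mu]_q$ at $\zeta$ lies in the $\mathcal O'_\zeta$-module $K$ generated by the rows of $T_q$ and $[\mathbf B]_q$.*

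*Proof.* Suppose not, and let $\mathfrak m$ be the maximal ideal of $\mathcal O'_\zeta$. By (F3), there are $m\ge1$ and a $\mathbb C$-linear functional $\lambda$ that vanishes on $K+\mathfrak m^m(\mathcal O'_\zeta)^{kd}$ but not on $[\hat\mu]_q$.

The functional $\lambda$ involves finitely many Taylor coefficients. By (5), the functional $\Phi(F)=\lambda([F]_q)$ is therefore continuous on $\mathcal O^k$. Represent $\Phi$ by a column $\kappa$ of compactly supported measures on $\mathbb C^n$, and define $u(x)=\int e^{x\cdot z}\,d\kappa(z)$. Then
$$c(\partial)u(x)=\Phi(e^{x\cdot z}c)\quad\text{for }c\in R^k,\qquad\langle\mu,u\rangle=\Phi(\hat\mu)\ne0.$$

Each component of $u$ is annihilated by $q(\partial)$ and by $(\partial_j-\zeta_j)^m$ for $j<n$. These operators generate an ideal of finite codimension, so $u$ is an exponential polynomial. By (6), $A(\partial)u=0$. Finally, each entry of $B_0(\partial)u(x',0)$ or $B_1(\partial)u(x',L)$ equals $\lambda(e^{x'\cdot z'}[\mathbf b]_q)=0$, where $\mathbf b$ is the corresponding row of $\mathbf B$. Thus $u$ solves (3), contradicting $\langle\mu,u\rangle\ne0$. ∎

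The second lemma passes from an identity between entire functions to smooth solutions. Its boundary coefficient $g$ may grow exponentially on $i\mathbb R^{n-1}$. It then defines no compactly supported distribution, and cannot be paired directly with smooth boundary values.

**Lemma B.2.** *Suppose $g(z')$ is an entire row of exponential type, and the germ of $\hat\mu-g\mathbf B$ lies in $\mathcal O_a^\ell A$ for every $a\in\mathbb C^n$. Then $\mu$ annihilates every smooth solution of (3).*

*Proof.* **Step 1: division.** By the Paley–Wiener–Schwartz theorem, there is $\rho>0$ such that $\hat\mu$, $g$ and $e^{Lz_n}g$ all satisfy bounds of the form
$$|G(z)|\le C(1+|z|)^\nu\exp\big(\rho|z'|+L(\operatorname{Re}z_n)_+\big).\tag{7}$$
Split $g=(g_0,g_1)$ according to the blocks of $\mathbf B$. By (F1) and (F2),
$$\hat\mu=fA+g_0B_0+e^{Lz_n}g_1B_1\tag{8}$$
with an entire $f$ that also satisfies a bound (7).

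**Step 2: a regularized pairing.** For an entire row $G$ satisfying (7), a column $\psi$ of test functions on $\mathbb R^n$, and $\varepsilon>0$, set
$$\Lambda_\varepsilon(G,\psi)=(2\pi i)^{-n}\int_{i\mathbb R^n}G(z)\,\hat\psi(-z)\,e^{\varepsilon z'\cdot z'}\,dz.$$
For $z=\eta+i\xi$ with $\eta,\xi\in\mathbb R^n$, we have
$$|\hat\psi(-z)|\le C(1+|z|)^{-\nu-n-1}\exp\Big(-\min_{x\in\operatorname{supp}\psi}x\cdot\eta\Big),\qquad\rho|\xi'|-\varepsilon|\xi'|^2\le\frac{\rho^2}{4\varepsilon}.$$
So the integral converges absolutely, and Cauchy's theorem lets us move the contour to $\eta+i\mathbb R^n$. This gives
$$|\Lambda_\varepsilon(G,\psi)|\le\frac{C}{1+|\eta|}\exp\Big(\frac{\rho^2}{4\varepsilon}+\rho|\eta'|+\varepsilon|\eta'|^2+L(\eta_n)_+-\min_{x\in\operatorname{supp}\psi}x\cdot\eta\Big),\tag{9}$$
with $C$ independent of $\eta$ and $\varepsilon$. We record three properties.

(a) *If $\psi=0$ on $\Sigma$, then $\Lambda_\varepsilon(G,\psi)=0$.* Such a $\psi$ is the sum of test functions supported in $\{x_n\le0\}$ and in $\{x_n\ge L\}$. Apply (9) with $\eta=-te_n$ to the first and with $\eta=te_n$ to the second, and let $t\to\infty$.

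(b) *If $\operatorname{supp}\psi\subset\{\pm x_j\ge3\rho\}$ for some $j<n$ and one choice of sign, then $\Lambda_\varepsilon(G,\psi)\to0$ as $\varepsilon\to0$.* With $\eta=\pm(\rho/\varepsilon)e_j$, the exponent in (9) is at most $(\tfrac14+1+1-3)\rho^2/\varepsilon=-3\rho^2/(4\varepsilon)$.

(c) *If $G=e^{sz_n}G_0(z')$ with $s\in\{0,L\}$, and $\psi(\cdot,s)=0$, then $\Lambda_\varepsilon(G,\psi)=0$.* This follows from Fourier inversion in the last variable.

**Step 3: conclusion.** Let $u\in C^\infty(\mathbb R^n)^k$ satisfy (3). Choose a test function $\chi$ equal to $1$ near $\operatorname{supp}\mu$ and near $[-4\rho,4\rho]^{n-1}\times[0,L]$, and put $v=\chi u$. Since $\hat\mu$ grows polynomially on $i\mathbb R^n$, dominated convergence gives
$$\langle\mu,u\rangle=\lim_{\varepsilon\to0}\Lambda_\varepsilon(\hat\mu,v).$$
By (8),
$$\Lambda_\varepsilon(\hat\mu,v)=\Lambda_\varepsilon(f,A(\partial)v)+\Lambda_\varepsilon(g_0,B_0(\partial)v)+\Lambda_\varepsilon(e^{Lz_n}g_1,B_1(\partial)v).$$

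Take a smooth partition of unity in $x'$ subordinate to the cube $(-4\rho,4\rho)^{n-1}$ and the $2(n-1)$ halfspaces $\{\pm x_j>3\rho\}$. Use it to split $A(\partial)v$, $B_0(\partial)v$ and $B_1(\partial)v$. Over the cube, $v=u$ near $\Sigma$, so those pieces contribute zero by (a) and (c). The other contributions tend to zero by (b). Hence $\langle\mu,u\rangle=0$. ∎

## C Proof of density in halfspaces

In general $M$ is not finitely generated over $R'$. The next lemma finds a finitely generated quotient $M/qM$ into which $N$ embeds.

**Lemma C.1.** *Under the hypothesis of Theorem 3.2, there is a noncharacteristic $q$ with $N\cap qM=0$.*

*Proof.* The set $\mathcal Q$ of noncharacteristic polynomials is closed under products. For $q\in\mathcal Q$, the $R'$-module $N_q=N\cap qM$ is finitely generated, and $N_{qp}\subset N_q$ for $p\in\mathcal Q$. Choose $q$ so that the closed set $\operatorname{Supp}N_q\subset\operatorname{Spec}R'$ is minimal. We assume $N_q\ne0$ and derive a contradiction.

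Let $\mathfrak p$ be a minimal prime of this support, and put $S=R'\setminus\mathfrak p$. All the $N_{qp}$ have the same support, so each $S^{-1}N_{qp}$ is nonzero and of finite length over $R'_{\mathfrak p}$. Replacing $q$ by a multiple that minimizes this length, we obtain
$$S^{-1}N_{qp}=S^{-1}N_q\ne0\qquad\text{for all }p\in\mathcal Q.\tag{10}$$

Among the $b\in N_q$ with nonzero image in $S^{-1}M$, choose one for which $J=\operatorname{Ann}_Rb$ is maximal. Then $\operatorname{Ann}_R(sb)=J$ for all $s\in S$. Thus the elements of $S$ are nonzerodivisors on $R/J$, and no minimal prime of $J$ meets $S$.

By hypothesis, some minimal prime $P$ of $J$ has an admissible variety. If that variety is noncharacteristic, take $p\in P\cap\mathcal Q$. If it is vertical, take $p=z_n\in\mathcal Q$. In both cases $(P+Rp)\cap R'=P\cap R'$, so $P+Rp$ does not meet $S$.

On the other hand, (10) shows that the image of $b$ lies in $p^jS^{-1}M$ for every $j$. Applying (F3) over $S^{-1}R$ and clearing denominators gives $(s+rp)b=0$ for some $s\in S$ and $r\in R$. Then $s\in P+Rp$, a contradiction. ∎

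*Proof of Theorem 3.2.* Let $\mu$ annihilate $\operatorname{Exp}(A,B)$, and take $q$ from Lemma C.1. The matrices $T_q$ and $[B]_q$ are polynomial, and $[\hat\mu]_q$ has exponential type. By Lemma B.1, (F1) and (F2),
$$[\hat\mu]_q=\alpha T_q+g[B]_q$$
with $\alpha,g$ entire of exponential type. By (6),
$$\hat\mu-gB\in\mathcal O^\ell A+q\,\mathcal O^k.\tag{11}$$
We will show that the term $q\,\mathcal O^k$ can be dropped without changing $g$.

Fix $a\in\mathbb C^n$ and $j\ge1$. The same argument, applied to the noncharacteristic polynomial $(z_n-a_n)^jq$, gives $\tilde g\in(\mathcal O')^h$ with
$$\hat\mu-\tilde gB\in\mathcal O^\ell A+(z_n-a_n)^jq\,\mathcal O^k.\tag{12}$$
Subtracting (11) from (12) and using (6), we find an entire $\beta$ with
$$(g-\tilde g)[B]_q+\beta T_q=0.$$

By (F1), $g-\tilde g$ is an $\mathcal O'$-combination of rows $r\in(R')^h$ for which $r[B]_q$ is a polynomial combination of the rows of $T_q$. For such an $r$, (6) shows that the class of $rB$ lies in $N\cap qM=0$. Hence $rB\in R^\ell A$, and so $(g-\tilde g)B\in\mathcal O^\ell A$. Now (12) gives
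$$\hat\mu-gB\in\mathcal O^\ell A+(z_n-a_n)^j\mathcal O^k.$$

This holds for all $j$ with the same $g$. By (F3), the germ of $\hat\mu-gB$ at $a$ lies in $\mathcal O_a^\ell A$. Since $a$ was arbitrary, Lemma B.2 shows that $\mu$ annihilates $\operatorname{Sol}(A,B)$. ∎

*Proof of Theorem 3.1, $2\Rightarrow1$.* For nonzero $b\in M$, the minimal primes of $\operatorname{Ann}_Rb$ are associated primes of $Rb$, hence of $M$. So Theorem 3.2 applies to every $B$. ∎

## D Proof that admissibility is necessary

*Proof of Theorem 3.1, $1\Rightarrow2$.* Suppose the class of $b\in R^k$ has prime annihilator $P$, whose variety $X$ is not admissible. We will find $c_1,\dots,c_h\in R$ and $x_0\in H$ such that the scalar problem
$$P(\partial)v=0\ \text{in }\mathbb R^n,\qquad c_j(\partial)v=0\ \text{on }\partial H\quad(1\le j\le h)\tag{13}$$
has a smooth solution with $v(x_0)\ne0$, while all its exponential-polynomial solutions vanish at $x_0$.

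This suffices. Let $B$ have rows $c_jb$. The continuous functional $u\mapsto b(\partial)u(x_0)$ vanishes on $\operatorname{Exp}(A,B)$. By (F4), it does not vanish on $\operatorname{Sol}(A,B)$.

Put $D=R/P$ and $D'=R'/(P\cap R')$, so that $D=D'[z_n]$. Since $X$ is not vertical, there is a relation
$$a_dz_n^d+\dots+a_0=0\ \text{ in }D,\qquad a_j\in D',\quad a_d\ne0,\quad d\ge1.\tag{14}$$
The two cases below generalize the two halves of Example 3.5.

**Case 1: $z_n$ is integral over $D'$.** Choose (14) with $a_d=1$, and let the $c_j$ be $1,z_n,\dots,z_n^{d-1}$. Every solution of (13) then vanishes to infinite order on $\partial H$. So the only exponential-polynomial solution is zero.

Since $X$ is not noncharacteristic, its projective closure contains the point at infinity of the $z_n$-axis. By (F5), there is an arc through this point that lies in $X$ for $s\ne0$. Along it, $1/z_n$ and $z'/z_n$ are holomorphic and vanish at $s=0$. After reparametrizing, $z_n=s^{-m}$ for some $m\ge1$. Substituting $s=\tau^{-1/m}$ gives a holomorphic function $\zeta(\tau)$ on a halfplane $\operatorname{Re}\tau\ge\tau_0>0$ with
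$$(\zeta(\tau),\tau)\in X,\qquad|\zeta(\tau)|\le C|\tau|^{1-1/m}.$$

Fix $\theta$ with $1-1/m<\theta<1$, and set
$$v(x)=\int_{\operatorname{Re}\tau=\tau_0}\exp\big(x'\cdot\zeta(\tau)+x_n\tau-\tau^\theta\big)\,d\tau.$$
We have $\operatorname{Re}\tau^\theta\ge\cos(\theta\pi/2)|\tau|^\theta$, so the integral and all its derivatives converge locally uniformly. Thus $v$ is smooth and $P(\partial)v=0$.

For $x_n\le0$, moving the line of integration to $\operatorname{Re}\tau\to+\infty$ gives $v(x)=0$. So $v$ solves (13). Finally, $e^{-\tau_0x_n}v(0,x_n)$ is the Fourier transform of a nonzero integrable function. Hence $v(x_0)\ne0$ for some $x_0$, which must lie in $H$.

**Case 2: $z_n$ is not integral over $D'$.** Let $E$ be the integral closure of $D'$ in $D$. By (14), the extension of fraction fields is finite. Noether's finiteness theorem [7, Chapter 13] then shows that $E$ is a finitely generated $D'$-module. Also $a_dz_n\in E$, so
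$$E\subsetneq D\subset E[1/a_d].$$

*There is a maximal ideal $\mathfrak m\subset E$ with $\mathfrak mD=D$.* Choose an associated prime of the nonzero $E$-module $D/E$. It has the form $\mathfrak p=\{e\in E:ey\in E\}$ with $y\in D\setminus E$, and it contains $a_d\ne0$. If $\mathfrak py\subset\mathfrak p$, the determinant trick would make $y$ integral over $E$, forcing $y\in E$. So some $e\in\mathfrak p$ has $ey\in E\setminus\mathfrak p$. By the Nullstellensatz, there is a maximal ideal $\mathfrak m\supset\mathfrak p$ with $ey\notin\mathfrak m$. The ideal $\mathfrak mD$ contains both $\mathfrak m$ and $ey$, so it contains $1$.

Let the $c_j$ be polynomials whose classes generate $\mathfrak m$ as an $R'$-module, and take $x_0=0$.

*Exponential-polynomial solutions vanish at $0$.* Let $w$ be such a solution of (13). The module $Dw$ spanned by its derivatives is finite-dimensional, and $\mathfrak m\,Dw=Dw$. By Nakayama's lemma, some $c\in\mathfrak m$ satisfies $w=c(\partial)w$. Since $c$ is an $R'$-combination of the $c_j$, the function $c(\partial)w$ vanishes on $\partial H$. Hence $w(0)=0$.

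*Some smooth solution does not vanish at $0$.* Apply (F5) to the irreducible affine variety with coordinate ring $E$, the point $\mathfrak m$, and the subset $\{a_d=0\}$. Along the resulting arc, the elements of $E$ are holomorphic on a disc, and those of $D\subset E[1/a_d]$ are holomorphic on the punctured disc. The coordinate functions thus give points $z(s)\in X$ for $s\ne0$. Both $z'(s)$ and $c_j(z(s))$ extend holomorphically to $s=0$, and the latter vanish there. For small $\delta>0$, put
$$v(x)=\frac1{2\pi i}\oint_{|s|=\delta}e^{x\cdot z(s)}\,\frac{ds}s.$$
Then $v$ is entire, $P(\partial)v=0$, and $v(0)=1$. By Cauchy's theorem,
$$c_j(\partial)v(x',0)=\frac1{2\pi i}\oint_{|s|=\delta}c_j(z(s))\,e^{x'\cdot z'(s)}\,\frac{ds}s=0.$$
So $v$ solves (13), which completes the proof. ∎

*Proof of Corollary 3.3.* In (a), no associated variety is vertical. A finite union of varieties is noncharacteristic exactly when each of them is.

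In (b), $M$ has projective dimension at most one. By the Auslander–Buchsbaum formula, its associated primes have height at most one. They are therefore generated by the irreducible factors of $\det A$. Such a factor defines a vertical variety exactly when it lies in $R'$. Since principal parts multiply, it defines a noncharacteristic variety exactly when it is a constant multiple of a noncharacteristic polynomial. ∎

## E Proofs for the B-EPGP basis

Fix a noncharacteristic $q$ of degree $d$ with $qM=0$. To a mode (2) we attach its *Cauchy vector*, the column $y\in\mathbb C^{kd}$ with blocks $y_j=\sum_{z\in S_\zeta}z_n^jw_z$ for $0\le j<d$. Since $q$ vanishes on $S_\zeta$,
$$\langle\mu,u\rangle=[\hat\mu]_q(\zeta)\,y,\qquad c(\partial)u(x',0)=e^{x'\cdot\zeta}\,[c]_q(\zeta)\,y\quad\text{for }c\in R^k.\tag{15}$$

*Proof of Theorem 3.8.* Let $\Gamma$ be the set of pairs $(\zeta,y)$ such that $y$ is the Cauchy vector of a mode over $\zeta$, the zero mode included. Each fiber has at most $d$ points, so $\Gamma$ is a polynomial image of the algebraic set
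$$\Big\{(\zeta,s_1,\dots,s_d,w_1,\dots,w_d):\ A(\zeta,s_r)w_r=0\text{ for all }r,\ \ \sum_rB(\zeta,s_r)w_r=0\Big\}.$$

The set $\Gamma$ contains every $(\zeta,0)$ and is invariant under scaling of $y$. Its ideal therefore has finitely many generators that are homogeneous of positive degree in $y$. Write those of degree one as $[b_r]_q(\zeta)\,y$ with $b_r\in R^k$. By (15), the class of a row $c$ lies in $N^\sharp$ exactly when $[c]_q$ is an $R'$-combination of the $[b_r]_q$. So we may take the $b_r$ as the rows of $B^\sharp$.

All modes lie in $\operatorname{Sol}(A,B^\sharp)$. Suppose $\mu$ annihilates them. By (15), the entire function $[\hat\mu]_q(\zeta)\,y$ vanishes on $\Gamma$, and by (F5) on its Zariski closure. By (F1), it is an entire combination of the generators above. Taking the part linear in $y$ gives $[\hat\mu]_q=g[B^\sharp]_q$ with $g$ entire. By (F2), we may choose $g$ of exponential type. Then
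$$\hat\mu-gB^\sharp\in q\,\mathcal O^k\subset\mathcal O^\ell A,$$
so $\mu$ annihilates $\operatorname{Sol}(A,B^\sharp)$ by Lemma B.2. This proves the first assertion.

If $N^\sharp=N$, the two solution spaces agree. Conversely, suppose they agree, and let the class of $c$ lie in $N^\sharp$. The functional $u\mapsto c(\partial)u(0)$ has transform $c$ and annihilates $\operatorname{Exp}(A,B)$. Apply Lemma B.1 and truncate the Taylor series of the coefficients. This shows that the class of $c$ in the finitely generated $R'$-module $M/N$ lies in $\mathfrak n^j(M/N)$ for every maximal ideal $\mathfrak n\subset R'$ and every $j$. By (F3), its annihilator lies in no maximal ideal, so the class is zero. Hence $N^\sharp=N$. ∎

*Proof of Theorem 3.9.* Take $q$ squarefree, so that its discriminant $\Delta\in R'$ with respect to $z_n$ is nonzero. Stack $T_q$ and $[B]_q$ into a matrix $T$. By (6), $M/N$ is the quotient of $(R')^{kd}$ by the row module of $T$. This quotient is finitely generated and torsion-free, so it embeds in a free module. Hence there is a matrix $W$ over $R'$ such that the row module of $T$ is $\{c\in(R')^{kd}:cW=0\}$.

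Suppose $\Delta(\zeta)\ne0$, and let $y$ be a column of $W(\zeta)$. Let $s_1,\dots,s_d$ be the roots of $q(\zeta,\cdot)$. Their Vandermonde matrix is invertible, so $y_j=\sum_rs_r^jw_r$ for suitable $w_r\in\mathbb C^k$. The equation $T(\zeta)y=0$ reads
$$\sum_rs_r^jA(\zeta,s_r)w_r=0\quad(0\le j<d),\qquad\sum_rB(\zeta,s_r)w_r=0.$$
The first equations force $A(\zeta,s_r)w_r=0$ for each $r$. So $y$ is the Cauchy vector of a mode over $\zeta$.

Now let $\mu$ annihilate the modes over $Z$. By (15), the row $\Delta\,[\hat\mu]_qW$ vanishes on $Z$. It has exponential type, so it vanishes identically, and $[\hat\mu]_qW=0$. By (F1) and (F2), $[\hat\mu]_q=\alpha T_q+g[B]_q$ with $\alpha,g$ of exponential type. By (6), $\hat\mu-gB\in\mathcal O^\ell A$, and Lemma B.2 completes the proof. ∎

## F Proof of density in slabs

*Proof of Theorem 3.11.* Take a noncharacteristic $q$ of degree $d$ with $qM=0$. Let $h$ be the number of rows of $\mathbf B$.

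A solution of $A(\zeta,\partial_n)\varphi=0$ also satisfies $q(\zeta,\partial_n)\varphi=0$. Put $y=(\varphi^{(j)}(0))_{j<d}$. Uniqueness for this ODE gives $\varphi(t)=[e^{tz_n}I_k]_q(\zeta)\,y$, and hence
$$c(\zeta,\partial_n)\varphi(t)=[e^{tz_n}c]_q(\zeta)\,y\qquad\text{for }c\in R^k.$$
In particular, $T_q(\zeta)y=0$, and the boundary values in (4) are $[\mathbf B]_q(\zeta)\,y$. By independence, $[\mathbf B]_q(\zeta)$ maps $\ker T_q(\zeta)$ onto $\mathbb C^h$ for all $\zeta$ in a nonempty open set.

Choose polynomial columns forming a basis of $\ker T_q$ over $\mathbb C(z')$. They span $\ker T_q(\zeta)$ for $\zeta$ outside a proper algebraic set. We can therefore select $h$ of them, forming a matrix $W$, such that
$$T_qW=0,\qquad\det([\mathbf B]_qW)\not\equiv0.$$

Let $\mu$ annihilate the exponential-polynomial solutions of (3). By Lemma B.1, near each $\zeta$ we have $[\hat\mu]_q=\alpha T_q+g[\mathbf B]_q$ with $\alpha,g$ holomorphic. Multiplying by $W$ gives
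$$g=[\hat\mu]_qW\,\big([\mathbf B]_qW\big)^{-1}.$$
The local rows $g$ thus agree and define an entire row. By Cramer's rule, its entries are quotients of entire functions of exponential type. So $g$ has exponential type by (F6). By (6), the germ of $\hat\mu-g\mathbf B$ lies in $\mathcal O_a^\ell A$ for every $a$. Lemma B.2 shows that $\mu$ annihilates all smooth solutions of (3). ∎

## G Construction of the prior

*Proof of Corollary 3.13.* The solution space is a separable Fréchet space, with increasing seminorms $\|\cdot\|_m$. Choose a sequence $u_j$ from the approximating family with dense span, and put $\sigma_j=2^{-j}/(1+\|u_j\|_j)$. For $J\ge m$,
$$\mathbb E\sum_{j>J}\|\sigma_j\omega_ju_j\|_m\le2^{-J}.$$
So the series converges almost surely, and its sum is a solution.

Fix a solution $u$, an index $m$, and $\varepsilon>0$. Choose $J\ge m$ such that $2^{-J}<\varepsilon$ and some combination of $u_1,\dots,u_J$ is at $\|\cdot\|_m$-distance less than $\varepsilon$ from $u$. With positive probability, the $J$-th partial sum is within $\varepsilon$ of $u$. By Markov's inequality, the tail has seminorm less than $\varepsilon$ with positive probability. These two events are independent, so every neighborhood of $u$ has positive probability. ∎
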